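# Reconstruction of matrix processes driven by fractional Brownian motion from their eigenvalue paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\times N$ symmetric matrices whose entries are generated by independent solutions of $dX_t=\sigma(X_t)\circ dB^H_t+b(X_t)\,dt$. Here $H\in(0,1)$, $b$ is Lipschitz, and $\sigma$ is a positive $C^2$ function with bounded derivative. For fixed $N\ge2$, we ask how much of the matrix is determined by the empirical spectral measure process. We prove that the eigenvalue paths on a compact interval of positive times almost surely determine the matrix at each of those times, up to conjugation by a signed permutation, if and only if $\sigma$ is constant on no interval. If $\sigma$ is real analytic and non-constant, the path of any single eigenvalue suffices. The reconstruction maps do not depend on $H$, $\sigma$, $b$ or the initial law. We also reconstruct uncentred Wishart-type matrices from their whole spectrum, up to finitely many symmetries, when $2\sigma^2+x(\sigma^2)'$ is constant on no interval.

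## 1. Introduction

The classical matrix-valued diffusions have rotation-invariant dynamics. Examples are symmetric Brownian motion [Dy], the Wishart process [Br] and the generalizations in [GM]. Their eigenvalues solve closed systems of stochastic differential equations (SDEs), in which the eigenvectors do not appear. Without this invariance, the covariations of the eigenvalues involve the eigenvectors [KT], and the eigenvalue process can fail to be Markov even for $2\times2$ matrices [FTY].

Eigenvalues of matrices with fractional Brownian entries were studied in [NP] and [PPP]. Song, Yao and Yuan [SYY] replaced the Gaussian entries by solutions of the nonlinear equation
$$dX_t=\sigma(X_t)\circ dB_t^H+b(X_t)\,dt, \tag{1.1}$$
where $B^H$ is a fractional Brownian motion (fBm) independent of $X_0$. Given independent copies $X_{ij}$ of $X$, they form the symmetric matrix $Y^N(t)$ with
$$Y^N_{ij}(t)=\frac{X_{ij}(t)}{\sqrt N}\quad(i<j),\qquad Y^N_{ii}(t)=\frac{\sqrt2\,X_{ii}(t)}{\sqrt N}.$$
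Write $\lambda_1^N(t)\le\dots\le\lambda^N_N(t)$ for its eigenvalues and $L_N(t)=N^{-1}\sum_k\delta_{\lambda_k^N(t)}$. For $H>1/2$, under regularity and moment conditions, [SYY, Theorem 3.2] shows that $L_N$ converges almost surely to the family of semicircle laws with variances $\operatorname{Var}X_t$. The limit thus retains a single deterministic function of time.

In this paper we ask what $L_N$ retains before the limit is taken. At a fixed time it records only $N$ of the $N(N+1)/2$ degrees of freedom. However, a non-constant $\sigma$ acting entry by entry singles out a basis, and we show that the fine structure of the eigenvalue paths can then reveal all the others.

Throughout, $N\ge2$ is fixed, $I\subset(0,\infty)$ is a compact interval of positive length, and we assume:

**(S)** $H\in(0,1)$, $b$ is Lipschitz, and $\sigma\in C^2(\mathbb R)$ is positive with bounded derivative.

A function on $\mathbb R$ is *nowhere constant* if it is constant on no interval of positive length. We write $[Y]$ for the finite set of matrices $gYg^\top$, where $g$ runs over the signed permutation matrices. The paper is organized as follows.

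Section 2 computes rescaled quadratic covariations of functions of the entries and reduces the reconstruction to a deterministic uniqueness problem. Its main tool is a recursion that yields infinitely many observable quantities from only two derivatives of $\sigma$ (Lemma 2.6).

Section 3 proves that $(L_N(t))_{t\in I}$ almost surely determines $([Y^N(t)])_{t\in I}$ **if and only if $\sigma$ is nowhere constant** (Theorem 3.1). For such $\sigma$, when $H>1/2$ and $N\ge3$, the whole matrix path on $I$ is determined up to one time-independent signed permutation (Corollary 3.1).

Section 4 proves that, for real analytic non-constant $\sigma$, **the path of any one eigenvalue on $I$ almost surely determines $([Y^N(t)])_{t\in I}$** (Theorem 4.1). The observer need not know which eigenvalue it is. In neither theorem does the observer need $H$, $\sigma$, $b$ or the law of $X_0$.

Section 5 recovers the rectangular factor of an uncentred Wishart-type matrix from the spectrum, up to finitely many symmetries, provided that $2\sigma^2+x(\sigma^2)'$ is nowhere constant (Theorem 5.1). Appendix A contains three auxiliary lemmas.

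We know of no earlier reconstruction theorem for these models. The closest work is in filtering, where the quadratic variation of an observation is used as a further, noiseless observation [JL, CKX]. This confines the signal to a level set. Our task is to identify exactly what is left when the procedure is iterated. The static eigenvector–eigenvalue identity [DPTZ] needs the spectra of minors, which are not observed here.

Several of our tools have known sources. Lemma 2.2 is a rescaled form of Föllmer's pathwise chain rule [Fö]. Lemma 2.6 is inspired by the expression of a Hessian through iterated carré du champ operators [BGL]. Lemma 4.1 is modelled on the homothetic transformation lemma for Riemannian foliations [Mo, MR]. Lemma A.3 adapts the uniqueness argument of nonlinear realization theory [HK, Su1].

## 2. Quadratic variation of the solution to the SDE (1.1)

We write $x=(x_e)$ for points of $\mathbb R^n$ and put $a=\sigma^2$. For $C^1$ functions $F,G$, set
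$$\Gamma(F,G)(x)=\sum_e a(x_e)\,\partial_eF(x)\,\partial_eG(x).$$
A tilde marks the same objects built from a second positive $C^2$ function $\tilde a$.

### 2.1. Preliminaries on the Lamperti transform

Let $\psi$ solve $\psi'=\sigma(\psi)$, $\psi(0)=0$. By (S), it is a diffeomorphism of $\mathbb R$, analytic when $\sigma$ is analytic. Let $\Psi$ apply $\psi$ to each coordinate. In the coordinates $u=\Psi^{-1}(x)$, the form $\Gamma$ is the Euclidean scalar product of gradients.

Put $\beta=(b/\sigma)\circ\psi$, which is locally Lipschitz. The solution of (1.1) is $X=\psi(U)$, where
$$U_t=\psi^{-1}(X_0)+B^H_t+\int_0^t\beta(U_s)\,ds. \tag{2.1}$$
This is the pathwise solution of [Do, Su2]. It is the Young solution used in [SYY] when $H>1/2$, and the Stratonovich solution when $H=1/2$. For $H<1/2$ we take it as the definition. There is no explosion, because $Z=\psi(U-B^H)$ satisfies
$$|Z'|=|b(X)|\,\sigma(Z)/\sigma(X)\le Ce^{C|B^H|}(1+|Z|).$$

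Let $\mathbf X,\mathbf U,\mathbf B$ be vectors of $n$ independent copies of $X,U,B^H$, restricted to $I$.

**Lemma 2.1.** *For every $v\in\mathbb R^n$, the laws of $\mathbf U+v$ and $\mathbf B$ on $C(I,\mathbb R^n)$ are equivalent. They have full support.*

*Proof.* It suffices to treat $n=1$. Take $t_1>\max I$. We use two known facts on $[0,t_1]$.

- If $\beta$ is bounded and Lipschitz, the solution of (2.1) started at $u$ has a law equivalent to that of $u+B^H$. This is the Girsanov construction of [NO].
- The Cameron–Martin space of $B^H$ is the image of $L^2$ under fractional integration of order $H+\frac12$ [DÜ]. It therefore contains $C_c^\infty((0,t_1))$.

Cutting off $\beta$ outside $[-R,R]$ does not change the law on paths that stay in $(-R,R)$. Letting $R\to\infty$ extends the first fact to our $\beta$. The restrictions to $I$ of functions in $C_c^\infty((0,t_1))$ include the constants and are dense in $C(I)$. Both claims follow from the Cameron–Martin theorem, after conditioning on $X_0$. ∎

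### 2.2. Rescaled quadratic covariation

For a compact interval $J\subset I$ with dyadic endpoints, put
$$V_m(f,g;J)=2^{m(2H-1)}\sum\Delta f\,\Delta g,$$
where the increments are taken over the dyadic intervals of length $2^{-m}$ in $J$. We call $x\in C(I,\mathbb R^n)$ *$(H,a)$-admissible* if, for all such $J$ and all $e,e'$,
$$\lim_{m\to\infty}V_m(x_e,x_{e'};J)=\delta_{ee'}\int_Ja(x_e(t))\,dt .$$

**Lemma 2.2.** *If $x$ is $(H,a)$-admissible and $F,G$ are $C^1$ near $x(J)$, then*
$$\lim_{m\to\infty}V_m(F(x),G(x);J)=\int_J\Gamma(F,G)(x(t))\,dt .$$

*Proof.* Place the mass $2^{m(2H-1)}(\Delta x_e\pm\Delta x_{e'})^2$ at the left endpoint $t$ of each dyadic interval. By admissibility, these positive measures converge weakly on $J$. Moreover, $\Delta F(x)=\nabla F(x(t))\cdot\Delta x+o(|\Delta x|)$ uniformly, and likewise for $G$. The errors are negligible because each $V_m(x_e,x_e;J)$ is bounded. Polarization gives the result. ∎

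**Lemma 2.3.** *Almost surely, $\mathbf X$ is $(H,\sigma^2)$-admissible.*

*Proof.* For fBm the argument is classical [Gl]. The normalized increments have correlations $O(j^{2H-2})$ at lag $j$. Hence, for large $m$, the variable $V_m(B_e,B_{e'};J)$ has mean $\delta_{ee'}|J|$ and variance $O(m2^{-m}+2^{m(4H-4)})$. The variances are summable, so $\mathbf B$ is almost surely $(H,1)$-admissible.

A Lipschitz function $f$ has $V_m(f,f;J)=O(2^{m(2H-2)})$. By the Cauchy–Schwarz inequality, $\mathbf U$ is therefore also $(H,1)$-admissible. Apply Lemma 2.2 to the components of $\Psi$. ∎

### 2.3. Matched pairs

Let $\Theta$ be a *box*, that is, a finite product of intervals of positive length. Let $x,\tilde x:\Theta\to\mathbb R^n$ be continuous. For a relatively open $\Theta'\subset\Theta$, and $C^1$ functions $F,\tilde F$ defined near $x(\Theta')$ and $\tilde x(\Theta')$ respectively, write
$$F\approx\tilde F\ \text{ on }\Theta'\qquad\text{if}\qquad F\circ x=\tilde F\circ\tilde x\ \text{ on }\Theta'.$$
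We call $(x,\tilde x)$ *matched* if, on every such $\Theta'$,
$$F\approx\tilde F\ \text{ and }\ G\approx\tilde G\qquad\Longrightarrow\qquad\Gamma(F,G)\approx\tilde\Gamma(\tilde F,\tilde G). \tag{2.2}$$
To *shrink* $\Theta$ means to replace it by an open sub-box. This preserves (2.2).

**Lemma 2.4.** *Let $x$ be $(H,a)$-admissible and $\tilde x$ be $(\tilde H,\tilde a)$-admissible. If $H=\tilde H$, the pair is matched on $I$. The equality $H=\tilde H$ holds whenever $F\approx\tilde F$ on some open interval for functions with nowhere vanishing gradients.*

*Proof.* In the first case, Lemma 2.2 shows that the two sides of the conclusion of (2.2) have equal integrals over every $J\subset\Theta'$. They are continuous, so they are equal. In the second case, one sequence of sums of squared increments has a finite positive limit under both normalizations $2^{m(2H-1)}$ and $2^{m(2\tilde H-1)}$. ∎

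**Lemma 2.5.** *Let $(x,\tilde x)$ be matched and let $\Theta'\subset\Theta$ be open. The following statements hold for $x$, and likewise for $\tilde x$.*

1. *If a $C^1$ function vanishes on $x(\Theta')$, so does its gradient.*
2. *If a real analytic function vanishes on $x(\Theta')$, it vanishes on a neighbourhood of $x(\Theta')$.*
3. *If $g\in C^1(\mathbb R)$ is nowhere constant, then on a dense open subset of $\Theta$ the numbers $g(x_e)$ are distinct and nonzero, and all $g'(x_e)$ are nonzero.*

*Proof.* If $F\approx0$, then $\Gamma(F,F)\approx0$. This proves (1), and iterating (1) proves (2).

By (1), $x_e$ is constant on no sub-box. The image of a sub-box is therefore a nontrivial interval, and it meets the dense open set $\{g'\ne0\}$. Thus all $g'(x_e)$ are nonzero on a dense open set. On that set, apply (1) to $g(x_e)$ and to $g(x_e)-g(x_{e'})$. ∎

**Lemma 2.6.** *Let $(x,\tilde x)$ be matched. Let $F(x)=\sum_ef_e(x_e)$ with polynomials $f_e$, and put*
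$$\alpha_e=a\,(f_e')^2,\qquad q_e=2af_e''+a'f_e'.$$
*If $F\approx F$ on $\Theta$, then at every point of $\Theta$,*
$$\sum_e\alpha_e(x_e)\,\delta_{q_e(x_e)}=\sum_e\tilde\alpha_e(\tilde x_e)\,\delta_{\tilde q_e(\tilde x_e)}.$$

*Proof.* The moments $\mu_k=\sum_e\alpha_e(x_e)q_e(x_e)^k$ are $C^1$ functions on $\mathbb R^n$. Since $\alpha_e'=q_ef_e'$, we have $\mu_0=\Gamma(F,F)$ and $\mu_1=\Gamma(F,\mu_0)$. For $k\ge1$, put $\epsilon_k=\sum_e(af_e'\alpha_eq_e^{k-1}q_e')(x_e)$. Direct differentiation gives
$$\Gamma(F,\mu_k)=\mu_{k+1}+k\epsilon_k,\qquad\Gamma(\mu_0,\mu_{k-1})=\mu_{k+1}+(k-1)\epsilon_k.$$
Eliminating $\epsilon_k$, we obtain
$$\mu_{k+1}=k\,\Gamma(\mu_0,\mu_{k-1})-(k-1)\,\Gamma(F,\mu_k).$$
The same recursion holds with tildes. By (2.2) and induction, $\mu_k\approx\tilde\mu_k$ for all $k$. Finitely supported measures with the same moments are equal. ∎

## 3. Reconstruction of Wigner-type matrices from the empirical spectral measure

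In Sections 3 and 4, $n=N(N+1)/2$ and $e$ runs over the pairs $i\le j$. Let $Y(x)$ be the symmetric matrix with entries $x_{ij}$ off the diagonal and $\sqrt2\,x_{ii}$ on it. Then $Y^N=N^{-1/2}Y(\mathbf X)$.

### 3.1. Uniqueness for matched pairs

**Proposition 3.1.** *Let $(x,\tilde x)$ be matched, with $a$ nowhere constant. Suppose that $\operatorname{Tr}Y$, $\operatorname{Tr}Y^2$ and $\det Y$ take the same values along $x$ and $\tilde x$. Then $[Y(x)]=[Y(\tilde x)]$ on $\Theta$.*

*Proof.* The conclusion holds on a closed set, and the hypotheses pass to every sub-box. It therefore suffices to find one point where it holds, and we may shrink $\Theta$ freely. Put
$$T=\sum_ix_{ii}=\frac{\operatorname{Tr}Y}{\sqrt2},\qquad S=\frac12\sum_ex_e^2=\frac{\operatorname{Tr}Y^2}{4}.$$

*Step 1: the diagonal entries.* Lemma 2.6 with $F=T$ gives
$$\sum_ia(x_{ii})\,\delta_{a'(x_{ii})}=\sum_i\tilde a(\tilde x_{ii})\,\delta_{\tilde a'(\tilde x_{ii})}. \tag{3.1}$$
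By Lemma 2.5(3), we may assume that the $a(x_{ii})$ are distinct and that no $a'(x_{ii})$ vanishes. Shrinking further, we may assume that any two of the $2N$ continuous functions $a'(x_{ii})$, $\tilde a'(\tilde x_{jj})$ agree everywhere or nowhere on $\Theta$.

Each atom of (3.1) then corresponds to index sets $C,\tilde C$ and a nowhere vanishing function $\omega$ on $\Theta$, with
$$a'(x_{ii})=\tilde a'(\tilde x_{jj})=\omega\qquad(i\in C,\ j\in\tilde C).$$
Define
$$A_k=\sum_{i\in C}a(x_{ii})^k,\qquad D_k=\sum_{i\in C}x_{ii}\,a(x_{ii})^k,$$
and define $\tilde A_k,\tilde D_k$ from $\tilde a$ and $\tilde C$. Comparing masses in (3.1) gives $A_1\approx\tilde A_1$. Along $x$ we have
$$\Gamma(S,A_k)=k\omega D_k,\qquad\Gamma(T,D_k)=A_{k+1}+k\omega D_k,$$
and the same identities hold with tildes along $\tilde x$. Since $\omega\neq0$, (2.2) shows that $A_k\approx\tilde A_k$ implies $D_k\approx\tilde D_k$, and then $A_{k+1}\approx\tilde A_{k+1}$.

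Summing over the atoms, we obtain for every $k\ge1$
$$\sum_ia(x_{ii})^k=\sum_i\tilde a(\tilde x_{ii})^k,\qquad\sum_ix_{ii}\,a(x_{ii})^k=\sum_i\tilde x_{ii}\,\tilde a(\tilde x_{ii})^k. \tag{3.2}$$
By the first family of identities, the $\tilde a(\tilde x_{ii})$ are a permutation of the distinct positive numbers $a(x_{ii})$. By continuity and connectedness, the permutation is constant on $\Theta$. Conjugating $Y(\tilde x)$ by a permutation matrix preserves all the hypotheses, so we may assume that $\tilde a(\tilde x_{ii})=a(x_{ii})$. The second family in (3.2) is now a Vandermonde system, which gives $\tilde x_{ii}=x_{ii}$.

*Step 2: the off-diagonal entries.* We have $\Gamma(x_{ii},F)=a(x_{ii})\partial_{ii}F$. By Step 1 and (2.2), $F\approx F$ implies $\partial_{ii}F\approx\partial_{ii}F$ for every polynomial $F$. Starting from $\det Y$, we find that all principal minors of $Y(x)$ and $Y(\tilde x)$ agree.

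The remaining argument is classical [ES]. Shrink $\Theta$ so that no $x_{ij}$ vanishes. The minors of order two give $\tilde x_{ij}^2=x_{ij}^2$. Those of order three then give $\tilde x_{1j}\tilde x_{jk}\tilde x_{1k}=x_{1j}x_{jk}x_{1k}$ for $1<j<k$. With the signs $\varepsilon_1=1$ and $\varepsilon_j=\tilde x_{1j}/x_{1j}$, we get $\tilde x_{jk}=\varepsilon_j\varepsilon_kx_{jk}$ for all $j\le k$. ∎

### 3.2. The reconstruction criterion

**Theorem 3.1.** *Assume (S). Let $N\ge2$ and let $I\subset(0,\infty)$ be a compact interval of positive length. The following are equivalent.*

1. *The function $\sigma$ is nowhere constant.*
2. *The path $([Y^N(t)])_{t\in I}$ is almost surely a Borel function of $(L_N(t))_{t\in I}$.*
3. *For some $t_0\in I$, the class $[Y^N(t_0)]$ is almost surely a Borel function of $(L_N(t))_{t\in I}$.*

*Under (1), the function in (2) can be chosen to use only the paths of $\operatorname{Tr}Y^N$, $\operatorname{Tr}(Y^N)^2$ and $\det Y^N$, and to be independent of $H$, $\sigma$, $b$ and the law of $X_0$.*

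*Proof.* (1)⇒(2). Let $\mathcal Z$ be the set of
$$(H,a,x)\in(0,1)\times C^2(\mathbb R)\times C(I,\mathbb R^n)$$
such that $a$ is positive and nowhere constant and $x$ is $(H,a)$-admissible. It is defined by countably many Borel conditions.

Suppose that two elements of $\mathcal Z$ give the same three scalar paths. Their paths are matched, by Lemma 2.4 applied to $\operatorname{Tr}Y$. By Proposition 3.1, they give the same path $[Y(x)]$. Lemma A.1 therefore provides one Borel reconstruction map valid on all of $\mathcal Z$. By Lemma 2.3, $(H,\sigma^2,\mathbf X)\in\mathcal Z$ almost surely.

The implication (2)⇒(3) is immediate.

(3)⇒(1). Suppose that $\sigma\equiv c$ on an open interval. Let $\mathcal O\subset C(I,\mathbb R^n)$ be the open set of paths whose coordinates all stay in that interval. On the preimage of the interval, $\psi$ is affine with slope $c$. By Lemma 2.1, the restriction to $\mathcal O$ of the law of $\mathbf X$ is equivalent to the restriction of the law $\gamma$ of $c\mathbf B$, and $\gamma(\mathcal O)>0$.

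Identify $\mathbb R^n$ with the symmetric matrices through $Y$. Conjugation by $O\in O(N)$ acts orthogonally on $\mathbb R^n$, so it preserves $\gamma$.

If (3) holds, there are a Borel map $\Phi$ and a $\gamma$-null Borel set $\mathcal N$ such that $\Phi(\operatorname{spec}y)=[y(t_0)]$ for all $y\in\mathcal O\setminus\mathcal N$. Here $\operatorname{spec}y$ is the path of eigenvalues. By Fubini's theorem, we can choose $y\in\mathcal O$ such that $y(t_0)$ is not scalar and $OyO^\top\notin\mathcal N$ for Haar-almost every $O$.

For almost every $O$ near the identity, the matrix $Oy(t_0)O^\top$ then lies in the fixed finite set $\Phi(\operatorname{spec}y)$. By continuity, it is constant for $O$ near the identity. Hence $y(t_0)$ commutes with all skew-symmetric matrices. Being symmetric, it is scalar, which is a contradiction. ∎

**Corollary 3.1.** *Assume (S), with $\sigma$ nowhere constant, $H>1/2$ and $N\ge3$. Almost surely, the continuous matrix paths on $I$ that represent the reconstructed classes are exactly the paths $gY^Ng^\top$, where $g$ is a signed permutation matrix independent of time.*

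*Proof.* Let $g\ne\pm\mathrm{Id}$. The symmetric matrices commuting with $g$ form a subspace of codimension at least two. Indeed, if $g$ is symmetric with eigenspaces of dimensions $d$ and $N-d$, the codimension is $d(N-d)\ge2$. Otherwise $g$ rotates some plane by an angle outside $\pi\mathbb Z$, and it commutes with no nonzero traceless symmetric matrix supported on that plane.

Let $\Sigma$ be the preimage of this subspace under $Y\circ\Psi$, and fix $\eta\in(1/2,H)$. A bounded part of $\Sigma$ is covered by $O(\varepsilon^{2-n})$ balls of radius $\varepsilon$. The range of the $\eta$-Hölder path $\mathbf U$ is covered by $O(\varepsilon^{-1/\eta})$ such balls. Since $1/\eta<2$, the set $\Sigma-\mathbf U(I)$ is Lebesgue-null. By Fubini's theorem, some translate $\mathbf U+v$ almost surely misses $\Sigma$. By Lemma 2.1, so does $\mathbf U$.

For a continuous representative $\tilde Y$, the closed sets $\{t:\tilde Y(t)=gY^N(t)g^\top\}$, indexed by $g$ modulo sign, are therefore disjoint. They cover $I$, so one of them is $I$. ∎

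**Remark 3.1.** The remaining ambiguity cannot be removed. Conjugation by a permutation matrix preserves both the spectrum and the law of $Y^N$. So does conjugation by a diagonal sign matrix when $\sigma$ is even, $b$ is odd and $X_0$ is symmetric.

## 4. Reconstruction of Wigner-type matrices from a single eigenvalue

In this section $\sigma$ is real analytic and non-constant. Let $\lambda_1(x)\le\dots\le\lambda_N(x)$ be the eigenvalues of $Y(x)$. Let $\mathcal S\subset\mathbb R^n$ be the set where they are distinct, and put $P(x,z)=\det(z-Y(x))$.

The *iterated brackets* of a smooth function $f$ form the smallest family that contains $f$ and is closed under $\Gamma$. We write them as $f_\tau$, where the binary tree $\tau$ records how the bracket is formed.

### 4.1. Rank of the iterated brackets

Write
$$Y(x)=\begin{pmatrix}y&v^\top\\ v&K\end{pmatrix},\qquad y=\sqrt2\,x_{11}.$$
Since $a$ is analytic and non-constant, we can fix $c>0$ with
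$$\kappa:=\frac{2(a(0)-a(c))}{c^2}-\frac{a'(c)}c=-\frac1{c^3}\,\frac{d}{dc}\Big[c^2\big(a(c)-a(0)\big)\Big]\ne0.$$
Let $x^0$ have $x^0_{11}=c$ and all other coordinates zero. On a small ball $\Omega$ around $x^0$, the eigenvalue $\lambda=\lambda_N$ is simple, analytic and larger than the eigenvalues of $K$. Schur's formula gives
$$\lambda=y+v^\top(\lambda-K)^{-1}v. \tag{4.1}$$

Consider the ring of formal power series at $x^0$, with maximal ideal $\mathfrak m$. Let $\mathcal A$ be the $\mathfrak m$-adic closure of the unital algebra generated by the Taylor series of the brackets $\lambda_\tau$. By the Leibniz rule and continuity, $\mathcal A$ is closed under $\Gamma$. It also contains $h(F)$ whenever $F\in\mathcal A$ and $h$ is analytic at $F(x^0)$.

**Lemma 4.1.** *The Taylor series of $y$ and of $\partial_y^j\lambda$, $j\ge0$, belong to $\mathcal A$.*

*Proof.* We use the coordinates $u=\Psi^{-1}(x)-\Psi^{-1}(x^0)$, in which $\Gamma$ is Euclidean. Put $w=(u_{1j})_{j\ge2}$, and let $\mathfrak w$ be the ideal generated by its components. Since $v_j=\psi(w_j)$, the components of $v$ generate the same ideal. Set
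$$r=\tfrac12|w|^2,\qquad\mathcal E=\Gamma(r,\cdot)=\sum_jw_j\partial_{w_j}.$$

*Step 1: an approximation of $r$.* Let $R=(y-K)^{-1}$. By (4.1), $\lambda\equiv y+v^\top Rv$ modulo $\mathfrak w^4$. Modulo $\mathfrak w^3$ we thus have
$$\partial_{11}\lambda\equiv\sqrt2\,(1-v^\top R^2v),\qquad\partial_{1j}\lambda\equiv2(Rv)_j\quad(j\ge2).$$
The derivatives of $\lambda$ in the entries of $K$ lie in $\mathfrak w^2$. Hence, modulo $\mathfrak w^3$,
$$\Gamma(\lambda,\lambda)-2a(\lambda/\sqrt2)\equiv v^\top\Big[4\big(a(0)-a(x_{11})\big)R^2-\sqrt2\,a'(x_{11})R\Big]v .$$
At $x^0$, the matrix in square brackets is $\kappa\,\mathrm{Id}$. Dividing by $2\kappa a(0)$, we obtain $\rho\in\mathcal A$ with $\rho-r\in\mathfrak w^2\cap\mathfrak m^3$.

*Step 2: $r\in\mathcal A$.* Suppose that $\rho=r+\eta\in\mathcal A$, with $\eta\in\mathfrak w^2\cap\mathfrak m^d$ and $d\ge3$. Then
$$g:=\tfrac12\Gamma(\rho,\rho)-\rho=(\mathcal E-1)\eta+\tfrac12\Gamma(\eta,\eta)$$
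belongs to $\mathcal A\cap\mathfrak w^2\cap\mathfrak m^d$. The last term lies in $\mathfrak m^{2d-2}\subset\mathfrak m^{d+1}$.

The operator $\mathcal L=\Gamma(\rho,\cdot)$ preserves $\mathcal A$, $\mathfrak w^2$ and every power of $\mathfrak m$. It acts as $\mathcal E$ on $\mathfrak m^d/\mathfrak m^{d+1}$. The monomials of degree $d$ in $\mathfrak w^2$ are eigenvectors of $\mathcal E$, with eigenvalues in $\{2,\dots,d\}$.

Choose a polynomial $\chi$ with $(j-1)\chi(j)=1$ for $2\le j\le d$. Then $\chi(\mathcal L)g\equiv\eta$ modulo $\mathfrak m^{d+1}$. So $\rho-\chi(\mathcal L)g$ lies in $\mathcal A$ and differs from $r$ by an element of $\mathfrak w^2\cap\mathfrak m^{d+1}$. By induction and closedness, $r\in\mathcal A$.

*Step 3: conclusion.* By Step 2, $\mathcal E$ preserves $\mathcal A$. Since $\lambda=y$ when $w=0$,
$$\prod_{j=1}^d(1-\mathcal E/j)\,\lambda\equiv y\pmod{\mathfrak w^{d+1}}$$
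for every $d$. Thus $y\in\mathcal A$. The series $\Gamma(y,y)=2a(x_{11})$ is invertible in $\mathcal A$, so $\partial_y=\Gamma(y,\cdot)/\Gamma(y,y)$ preserves $\mathcal A$. ∎

**Proposition 4.1.** *There are trees $\tau_1,\dots,\tau_n$ such that, for every $k$, the Jacobian*
$$\mathcal J_k=\det\big(\partial_e(\lambda_k)_{\tau_i}\big)_{e,i}$$
*does not vanish identically on any nonempty open subset of $\mathcal S$.*

*Proof.* We first treat $\lambda=\lambda_N$ on $\Omega$. Let $d$ be the maximum over $\Omega$ of the dimension of the span of the gradients $\nabla\lambda_\tau$. Suppose that $d<n$.

The Jacobian minors of order $d+1$ vanish for any $d+1$ polynomials in the brackets. By continuity, they vanish for any $d+1$ elements of $\mathcal A$. By Lemma 4.1 and the identity theorem, they vanish on $\Omega$ for any $d+1$ of the functions
$$\lambda_\tau,\qquad y,\qquad\partial_y^j\lambda. \tag{4.2}$$

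Choose brackets $f_1,\dots,f_d$ whose gradients are independent somewhere in $\Omega$. Choose a nonempty open $\Omega'\subset\Omega$ on which $s=(f_1,\dots,f_d)$ extends to a coordinate system $(s,\zeta)$, with range a product $\Theta_1\times\Theta_2$ of open boxes. We also arrange that $Y$ and $K$ have no common eigenvalue on $\Omega'$. This excludes only the zero set of a nonzero polynomial. On $\Omega'$, all the functions (4.2) depend only on $s$.

By (4.1), for fixed $(v,K)$ the analytic germ $y\mapsto\lambda$ is inverse to the rational function
$$h(z)=z-v^\top(z-K)^{-1}v.$$
The base point and the Taylor coefficients of this germ depend only on $s$. Therefore so does $h$. Since
$$h(z)-y=\frac{P(x,z)}{\det(z-K)}$$
is a quotient of coprime monic polynomials, the spectrum of $Y$ depends only on $s$.

On $\Theta=\Theta_1\times\Theta_2\times\Theta_2$, let $x(s,\zeta,\zeta')$ and $\tilde x(s,\zeta,\zeta')$ be the points with coordinates $(s,\zeta)$ and $(s,\zeta')$. This pair is matched, with $\tilde a=a$. Indeed, if $F\approx\tilde F$ on an open set, then $F$ and $\tilde F$ are locally the same $C^1$ function of $s$. Property (2.2) follows from the chain rule, because each $\Gamma(f_i,f_j)$ is a bracket and depends only on $s$.

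By Proposition 3.1, each slice $\{s\}\times\Theta_2$ lies in a single finite class. This contradicts $d<n$. Hence there are trees for which $\mathcal J_N\not\equiv0$ on $\Omega$.

Wherever $\lambda_k$ is simple, $\partial_e\lambda_k=-(\partial_eP/\partial_zP)(x,\lambda_k)$. By induction on the trees,
$$\mathcal J_k=\frac{Q(x,\lambda_k)}{\partial_zP(x,\lambda_k)^m},$$
where $Q$ is a polynomial in $z$ with coefficients analytic on $\mathbb R^n$, and neither $Q$ nor $m$ depends on $k$. If some $\mathcal J_k$ vanished on a nonempty open set, Lemma A.2 would show that $P$ divides $Q$. Then $\mathcal J_N$ would vanish on $\Omega$, a contradiction. ∎

### 4.2. One eigenvalue determines the matrix

**Theorem 4.1.** *Let $N\ge2$ and let $I\subset(0,\infty)$ be a compact interval of positive length. There is a Borel map $\Phi$, depending only on $N$ and $I$, with the following property. If (S) holds and $\sigma$ is real analytic and non-constant, then for every $k\in\{1,\dots,N\}$,*
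$$([Y^N(t)])_{t\in I}=\Phi\big((\lambda^N_k(t))_{t\in I}\big)\qquad\text{almost surely.}$$

*Proof.* Let $\mathcal Z$ be the set of $(k,H,\sigma,x)$ such that $\sigma$ is as in the statement and $x$ is $(H,\sigma^2)$-admissible. We regard $\sigma$ as an element of $C^\infty(\mathbb R)$. Analyticity means that for each integer $R$ there is an integer $C$ with $\sup_{[-R,R]}|\sigma^{(j)}|\le C^{j+1}j!$ for all $j$. Hence $\mathcal Z$ is Borel.

Take two elements $(k,H,\sigma,x)$ and $(l,\tilde H,\tilde\sigma,\tilde x)$ of $\mathcal Z$ with $\lambda_k(x)=\lambda_l(\tilde x)$ on $I$. By Lemmas 2.3 and A.1, it suffices to prove that $[Y(x)]=[Y(\tilde x)]$ on $I$.

Each path is matched with itself. Applying Lemma 2.5(2) to the discriminant of $P$, we see that both paths lie in $\mathcal S$ on a dense open set of times. A simple eigenvalue has nonzero gradient, since $\sum_i\partial_{ii}\lambda_k=\sqrt2$. By Lemma 2.4, $H=\tilde H$ and $(x,\tilde x)$ is matched.

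By Proposition 4.1 and Lemma 2.5(2), there is a dense set of times $t$ at which $x(t),\tilde x(t)\in\mathcal S$ and $\mathcal J_k(x(t))\ne0$. Fix such a time. Iterating (2.2) gives
$$(\lambda_k)_\tau(x(t))=(\lambda_l)_\tau(\tilde x(t))\qquad\text{for all }\tau,$$
where the brackets on the right are formed with $\tilde\Gamma$.

Apply Lemma A.3 to $\lambda_k\circ\Psi$ and $\lambda_l\circ\tilde\Psi$. It gives an affine isometry $\phi$ such that $\Xi=\tilde\Psi\circ\phi\circ\Psi^{-1}$ satisfies
$$\Xi(x(t))=\tilde x(t),\qquad\lambda_l\circ\Xi=\lambda_k\ \text{ near }x(t).$$
The map $\Xi$ is analytic on all of $\mathbb R^n$. The polynomial $P(\Xi(\cdot),z)$ vanishes at $z=\lambda_k(\cdot)$ on an open set, so $P$ divides it by Lemma A.2. Both polynomials are monic of degree $N$, and hence they are equal.

Thus $Y(x(t))$ and $Y(\tilde x(t))$ have the same spectrum. By density and continuity, this holds for all $t\in I$. Proposition 3.1 completes the proof. ∎

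**Remark 4.1.** Under the hypotheses of Theorem 4.1, the completed natural filtrations of $\lambda_1^N,\dots,\lambda_N^N$ and of $[Y^N]$ all coincide at positive times. Together with Theorem 3.1, this gives a dichotomy for analytic $\sigma$ satisfying (S). If $\sigma$ is constant, as in [Dy, NP], all the eigenvalue paths on $I$ fail to determine the class of the matrix. Otherwise any one of them determines it, however short $I$ is.

**Remark 4.2.** We do not know whether one eigenvalue suffices for every smooth, nowhere constant $\sigma$. Our results concern exact observation in continuous time, and we make no claim about stability under noise or sampling.

## 5. Reconstruction of Wishart-type matrices

Let $p,N\ge2$, and let $M(t)$ be a $p\times N$ matrix of independent copies of $X_t$. We consider the uncentred model $W^N(t)=N^{-1}M(t)M(t)^\top$ of [SYY, Remark 5.3]. Let $[\![M]\!]$ be the set of matrices $gMg'$, where $g,g'$ are signed permutation matrices, together with their transposes if $p=N$.

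**Theorem 5.1.** *Assume (S), and suppose that $q(s)=2a(s)+sa'(s)$ is nowhere constant, where $a=\sigma^2$. Then $([\![M(t)]\!])_{t\in I}$ is almost surely a Borel function of the paths of $\operatorname{Tr}W^N$ and $\operatorname{Tr}(W^N)^2$ on $I$. This function can be chosen independent of $H$, $\sigma$, $b$ and the law of $X_0$.*

*Proof.* Here $n=pN$, and $x\in\mathbb R^n$ is a $p\times N$ matrix. By the Cauchy–Binet formula, the two traces determine
$$S=\frac12\sum_ex_e^2,\qquad E=\sum_{i<k,\ j<l}(x_{ij}x_{kl}-x_{il}x_{kj})^2.$$
Two admissible paths with the same $S$ are matched, by Lemma 2.4 applied on an interval where $S\ne0$. As in Section 3, it therefore suffices to consider a matched pair with $S\approx S$ and $E\approx E$, and to prove $[\![x]\!]=[\![\tilde x]\!]$ after shrinking $\Theta$.

Put $\alpha(s)=s^2a(s)$. Lemma 2.6 with $F=S$ gives
$$\sum_e\alpha(x_e)\,\delta_{q(x_e)}=\sum_e\tilde\alpha(\tilde x_e)\,\delta_{\tilde q(\tilde x_e)}.$$
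By Lemma 2.5, we may assume that all $x_e$ are nonzero and that the $q(x_e)$ are distinct and nonzero. The left side then has $n$ atoms. So there is a bijection $\pi$ of the positions, constant on $\Theta$, with
$$\alpha(x_e)=\tilde\alpha(\tilde x_{\pi e}),\qquad q(x_e)=\tilde q(\tilde x_{\pi e}).$$
In particular, $\tilde x_{\pi e}\ne0$.

Let $\mathcal D_e=x_e^{-1}\partial_e$. Since $\Gamma(\alpha(x_e),F)=\alpha(x_e)q(x_e)\mathcal D_eF$, the relation $F\approx\tilde F$ implies $\mathcal D_eF\approx\mathcal D_{\pi e}\tilde F$ for smooth $F,\tilde F$.

Write $E=c_0+c_1x_e+c_2x_e^2$, where the $c_i$ are polynomials in the other entries and $c_1\not\equiv0$. Then
$$\mathcal D_e^2E=-c_1x_e^{-3},\qquad\mathcal D_e^3E=3c_1x_e^{-5}.$$
Shrink $\Theta$ so that $c_1\ne0$ along $x$ for every $e$. Taking ratios gives $\tilde x_{\pi e}^2=x_e^2$. Hence $\tilde x_{\pi e}=\varepsilon_ex_e$ with constant signs $\varepsilon_e$. By Lemma 2.5(2), this signed permutation of the entries preserves the polynomial $E$.

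The monomial $x_e^2x_{e'}^2$ occurs in $E$ exactly when $e$ and $e'$ share neither a row nor a column. So $\pi$ preserves the relation of sharing a row or a column. The maximal sets of pairwise related positions are the rows and the columns. Rows are pairwise disjoint, whereas each row meets each column. It follows that $\pi$ permutes the rows and the columns, possibly after a transposition if $p=N$.

Finally, the monomials $x_{ij}x_{kl}x_{il}x_{kj}$ give $\varepsilon_{ij}\varepsilon_{kl}\varepsilon_{il}\varepsilon_{kj}=1$. Thus $\varepsilon_{ij}=\varepsilon_{i1}\varepsilon_{1j}\varepsilon_{11}$ is the product of a row sign and a column sign. ∎

**Remark 5.1.** The hypothesis on $q$ holds for every non-constant real analytic $\sigma$ satisfying (S). Indeed, $(s^2a)'=sq$, so a constant $q$ forces $a=q/2$. We do not claim that this hypothesis is necessary.

## Appendix A. Preliminaries on Borel maps and analytic functions

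The first lemma is a standard consequence of Lusin's separation theorem [Ke, Theorem 14.7].

**Lemma A.1.** *Let $f,g$ be Borel maps from a standard Borel space into Polish spaces. If $f(z)=f(z')$ implies $g(z)=g(z')$, then $g=\Phi\circ f$ for some Borel map $\Phi$.*

*Proof.* For a Borel set $D$, the analytic sets $f(g^{-1}D)$ and $f(g^{-1}D^c)$ are disjoint, so a Borel set separates them. Hence $g$ is measurable with respect to the $\sigma$-field generated by $f$, and the Doob–Dynkin lemma applies. ∎

Let $\mathcal R$ be the ring of polynomials in $z$ whose coefficients are real analytic on $\mathbb R^n$. We use the notation of Section 4.

**Lemma A.2.** *If $Q\in\mathcal R$ and $Q(x,\lambda_k(x))=0$ on a nonempty open set, then $P$ divides $Q$ in $\mathcal R$.*

*Proof.* Since $P$ is monic, we may replace $Q$ by its remainder and assume $\deg Q<N$. The resultant $\prod_lQ(x,\lambda_l(x))$ is analytic on $\mathbb R^n$ and vanishes on an open set, so it is zero. Pass to Taylor series at $0$. To conclude that $Q=0$, it suffices to show that $P$ is irreducible over the fraction field of $\mathbb R[[x]]$.

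Otherwise, since $\mathbb R[[x]]$ is factorial, $P=P_1P_2$ with monic $P_i\in\mathbb R[[x]][z]$ of positive degree. As $P(0,z)=z^N$, both factors vanish at $(x,z)=(0,0)$. Their lowest homogeneous parts give a nontrivial factorization of the homogeneous polynomial $P$. Setting $z=0$ gives one of $\det Y(x)$. But the determinant of the generic symmetric matrix is irreducible [Bô, §61]. ∎

In the last lemma, brackets are formed with the Euclidean scalar product of gradients.

**Lemma A.3.** *Let $f,\tilde f$ be real analytic near $u,\tilde u\in\mathbb R^n$ respectively. Suppose that $f_\tau(u)=\tilde f_\tau(\tilde u)$ for all $\tau$, and that $\nabla f_{\tau_1}(u),\dots,\nabla f_{\tau_n}(u)$ are independent. Then there is an affine isometry $\phi$ with $\phi(u)=\tilde u$ and $\tilde f\circ\phi=f$ near $u$.*

*Proof.* The entries of the Gram matrix of the $\nabla f_{\tau_i}$ are brackets. Hence the $\nabla\tilde f_{\tau_i}(\tilde u)$ are also independent.

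For small $s\in\mathbb R^n$, let $\Lambda(s)$ be the image of $u$ under the time-one flow of the vector field $Z_s=\sum_is_i\nabla f_{\tau_i}$. Define $\tilde\Lambda$ in the same way. Both are local analytic diffeomorphisms at $0$, and for small $s$,
$$f_\tau(\Lambda(s))=\sum_{j\ge0}\frac{(Z_s^jf_\tau)(u)}{j!}.$$
The coefficients of this series are universal linear combinations of values of brackets at $u$. Hence $\phi=\tilde\Lambda\circ\Lambda^{-1}$ satisfies $\tilde f_\tau\circ\phi=f_\tau$ near $u$, for each $\tau$.

Applying this to the trees $\tau_i$ gives $\nabla f_{\tau_i}=(D\phi)^\top(\nabla\tilde f_{\tau_i})\circ\phi$. Applying it to their pairwise brackets shows that the two frames have the same Gram matrix near $u$. So $D\phi$ is orthogonal near $u$, and a local isometry of Euclidean space is affine. ∎

## References

[BGL] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

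[Bô] M. Bôcher. *Introduction to Higher Algebra*. Macmillan, 1907.

[Br] M.-F. Bru. Wishart processes. *J. Theoret. Probab.* 4 (1991).

[CKX] D. Crisan, M. Kouritzin and J. Xiong. Nonlinear filtering with signal dependent observation noise. *Electron. J. Probab.* 14 (2009).

[DÜ] L. Decreusefond and A. S. Üstünel. Stochastic analysis of the fractional Brownian motion. *Potential Anal.* 10 (1999).

[DPTZ] P. Denton, S. Parke, T. Tao and X. Zhang. Eigenvectors from eigenvalues: a survey of a basic identity in linear algebra. *Bull. Amer. Math. Soc.* 59 (2022).

[Do] H. Doss. Liens entre équations différentielles stochastiques et ordinaires. *Ann. Inst. H. Poincaré B* 13 (1977).

[Dy] F. J. Dyson. A Brownian-motion model for the eigenvalues of a random matrix. *J. Math. Phys.* 3 (1962).

[ES] G. M. Engel and H. Schneider. Matrices diagonally similar to a symmetric matrix. *Linear Algebra Appl.* 29 (1980).

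[Fö] H. Föllmer. Calcul d'Itô sans probabilités. *Séminaire de Probabilités XV*, 1981.

[FTY] R. Fukushima, A. Tanida and K. Yano. Non-Markov property of certain eigenvalue processes analogous to Dyson's model. arXiv:0908.4481.

[Gl] E. G. Gladyshev. A new limit theorem for stochastic processes with Gaussian increments. *Theory Probab. Appl.* 6 (1961).

[GM] P. Graczyk and J. Małecki. Multidimensional Yamada–Watanabe theorem and its applications to particle systems. *J. Math. Phys.* 54 (2013).

[HK] R. Hermann and A. J. Krener. Nonlinear controllability and observability. *IEEE Trans. Automat. Control* 22 (1977).

[JL] M. Joannides and F. LeGland. Nonlinear filtering with continuous time perfect observations and noninformative quadratic variation. *Proc. 36th IEEE Conference on Decision and Control*, 1997.

[KT] M. Katori and H. Tanemura. Symmetry of matrix-valued stochastic processes and noncolliding diffusion particle systems. *J. Math. Phys.* 45 (2004).

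[Ke] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[MR] R. A. E. Mendes and M. Radeschi. Laplacian algebras, manifold submetries and the inverse invariant theory problem. arXiv:1908.05796.

[Mo] P. Molino. *Riemannian Foliations*. Birkhäuser, 1988.

[NO] D. Nualart and Y. Ouknine. Regularization of differential equations by fractional noise. *Stochastic Process. Appl.* 102 (2002).

[NP] D. Nualart and V. Pérez-Abreu. On the eigenvalue process of a matrix fractional Brownian motion. *Stochastic Process. Appl.* 124 (2014).

[PPP] J. C. Pardo, J.-L. Pérez and V. Pérez-Abreu. A random matrix approximation for the non-commutative fractional Brownian motion. *J. Theoret. Probab.* 29 (2016).

[SYY] J. Song, J. Yao and W. Yuan. Eigenvalue distributions of high-dimensional matrix processes driven by fractional Brownian motion. arXiv:2001.09552.

[Su1] H. J. Sussmann. Existence and uniqueness of minimal realizations of nonlinear systems. *Math. Systems Theory* 10 (1977).

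[Su2] H. J. Sussmann. On the gap between deterministic and stochastic ordinary differential equations. *Ann. Probab.* 6 (1978).
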